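# Largest mean first exit times of Ornstein–Uhlenbeck processes from high-dimensional convex domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Kersting, Orvieto, Proske and Lucchi showed that the Ornstein–Uhlenbeck process (OUP) and Brownian motion (BM) have asymptotically the same mean first exit time (MFET) from a fixed ball, as the dimension $d$ grows. We ask how far such a comparison can be pushed. Let both processes start at the centre of the potential, inside a convex domain, and measure time in units of $1/(2\theta)$, where $\theta>0$ is the drift parameter. If the Brownian MFET is at most $T$, how large can the MFET of the OUP be?

As $T\to0$, the supremum over all domains and dimensions is asymptotic to $\frac\pi2T$. For $T$ in an interval $[T_0,1)$ we compute it exactly. It diverges like $2/(\varepsilon\log^2\varepsilon)$ at $T=1-\varepsilon$, whereas centred balls give at most $\log(1/\varepsilon)$. At $T=1$, the supremum in dimension $d$ is asymptotic to $4\sqrt{2d}/(\log d)^{5/2}$, whereas centred balls give $O(\log d)$. These three lower bounds come from cylinders. Finally, for origin-symmetric convex domains, the two MFETs are asymptotically equivalent if and only if the Brownian one tends to zero in these units.

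## 1 Introduction

The $d$-dimensional Ornstein–Uhlenbeck process (OUP) with parameters $\theta,\sigma>0$ solves
$$\mathrm dX_t=-\theta X_t\,\mathrm dt+\sigma\,\mathrm dB_t,\qquad X_0=0,$$
where $B$ is a Brownian motion (BM) started at $0$. Throughout, a *domain* is an open convex set $K\subset\mathbb R^d$ containing $0$. It is *symmetric* if $K=-K$. Let $\tau^X_K$ and $\tau^B_K$ be the first exit times of $X$ and $\sigma B$ from $K$. We compare the dimensionless mean first exit times (MFETs)
$$V(K):=2\theta\,\mathbb E\tau^X_K,\qquad U(K):=2\theta\,\mathbb E\tau^B_K .$$

For centred balls, $V$ is given by an explicit integral (Graczyk and Jakubowski, 2008; Grebenkov, 2015). From it, Kersting et al. (2022, Corollary 8) deduced that $V/U\to1$ as $d\to\infty$, when the radius, $\theta$ and $\sigma$ are fixed. They suggested that dropping the drift could simplify exit problems in high dimensions.

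Such a simplification would be most useful for shapes where no formula is available. One then needs to know what the Brownian MFET alone guarantees. The best possible guarantees are
$$M_d(T):=\sup\{V(K):K\subset\mathbb R^d\text{ a domain},\ U(K)\le T\},\qquad M(T):=\sup_dM_d(T).$$

Sharp exit-time inequalities are known under other constraints. Borell (1985) proved that half-spaces retain the stationary OUP longest among sets of given Gaussian measure. We use his theorem, in the form due to Neeman (2014). To our knowledge, $M_d$ and $M$ have not been studied before; see Remark 6.

**Contributions.** We

1. prove an explicit lower bound $M\ge F$ on $(0,1)$, and show that it is an equality on an interval $[T_0,1)$ and asymptotically sharp as $T\to0$, where $M(T)\sim\frac\pi2T$ (Theorem 5);
2. prove that $M_d(1)\sim4\sqrt{2d}/(\log d)^{5/2}$, and find the exponential growth rate of $M_d(T)$ for $T>1$ (Theorem 7);
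3. show that, for symmetric domains, $V/U\to1$ if and only if $U\to0$ (Corollary 9).

### 1.1 Structure of paper

Section 2 compares both exit problems with one-dimensional ones. Section 3 treats the cylinders that give our lower bounds. Section 4 proves an inequality for Brownian bridges, which is needed for the constant $\pi/2$. Section 5 contains the main results. Section 6 gives intuition and states what remains open, and Section 7 concludes.

## 2 One-dimensional comparison processes

The quantities $U$ and $V$ are unchanged if time is multiplied by $2\theta$ and space by $\sqrt{2\theta}/\sigma$. We therefore assume $\theta=\frac12$ and $\sigma=1$. Then $X$ has generator $\mathcal L=\frac12(\Delta-x\cdot\nabla)$ and the law of $(e^{-t/2}B_{e^t-1})_{t\ge0}$. Each coordinate of $X_t$ has standard deviation
$$r_t:=\sqrt{1-e^{-t}}.$$
We write $Y$ for the first coordinate of $X$, $\gamma$ for the standard Gaussian measure, and $\varphi,\Phi$ for the normal density and distribution function. For a given domain, $q(s):=\mathbb P(\tau^B_K>s)$. The letters $c,C$ denote positive absolute constants.

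Every domain is an increasing union of bounded smooth domains, which can be taken symmetric if it is symmetric. By monotone convergence, it suffices to prove inequalities between $U$ and $V$ for those. For a symmetric domain, Anderson's (1955) inequality shows that the MFET of either process is largest when it starts at $0$.

Define
$$H(x):=2\int_0^x\frac{\Phi(y)}{\varphi(y)}\,\mathrm dy,\qquad h(a):=\int_0^1\big(2\Phi(a/\sqrt s)-1\big)\,\mathrm ds,\qquad F:=H\circ h^{-1}. \tag{1}$$
Here $h$ increases from $0$ to $1$ on $[0,\infty)$. The function $H'$ is increasing, $H'(0)=\sqrt{2\pi}$, and $\mathcal LH=1$. For the half-line $J=(-\infty,a)$, optional stopping and the reflection principle give
$$V(J)=H(a),\qquad \mathbb E\min(\tau^B_J,1)=h(a).$$
Put $\delta(a):=1-h(a)=2[(1+a^2)\Phi(-a)-a\varphi(a)]$. We have $h'(0)=4/\sqrt{2\pi}$. As $a\to\infty$, we have $\delta(a)\sim4\varphi(a)/a^3$ and $H(a)\sim2/(a\varphi(a))$. Hence
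$$F(T)\sim\frac\pi2T\quad(T\to0),\qquad F(1-\varepsilon)\sim\frac{2}{\varepsilon\log^2\varepsilon}\quad(\varepsilon\to0). \tag{2}$$

For a bounded domain $K$, let
$$z(r):=r\,\Phi^{-1}(\gamma(K/r))\quad(r>0),\qquad z(0):=\operatorname{dist}(0,\partial K).$$
Thus $\mathbb P(X_t\in K)=\mathbb P(Y_t\le z(r_t))$. The next lemma is known; its monotonicity statement goes back to Landau and Shepp (1970).

**Lemma 1.** *The function $z$ is continuous, concave and nonincreasing on $[0,\infty)$.*

*Proof.* By Ehrhard's (1983) inequality, $\lambda\mapsto\Phi^{-1}(\gamma(\lambda K))$ is concave. So its perspective $z$ is concave on $(0,\infty)$. Comparison with the nearest supporting half-space gives $z\le z(0)$. Comparison with the ball of radius $z(0)$ gives $z(r)\to z(0)$ as $r\to0$. A concave function that is largest at $0$ is nonincreasing. ∎

**Lemma 2.** *Let $K$ be a bounded domain and $s,t>0$. Then*
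$$q(s)\ge2\gamma(K/\sqrt s)-1=2\Phi\big(z(\sqrt s)/\sqrt s\big)-1. \tag{3}$$
*Let $b_1\ge z(0)$ and $b_1\ge b_2\ge z(r_t)_+$. Let $\kappa$ be the first time at which $Y$ exceeds the barrier equal to $b_1$ on $[0,t)$ and $b_2$ on $[t,\infty)$. Then*
$$V(K)\le\mathbb E\kappa=\mathbb EH(Y_\kappa). \tag{4}$$
*In particular,*
$$V(K)\le t+1+H(z(r_t)_+). \tag{5}$$

*Proof.* Take a supporting half-space at the Brownian exit point. The strong Markov property gives $\mathbb P(B_s\notin K)\ge\frac12(1-q(s))$, which is (3).

For (4) we use Neeman (2014, Theorem 1.4). It concerns centred Gaussian vectors $G_1,\dots,G_k\in\mathbb R^d$ with joint covariance $\Sigma\otimes I_d$, where $\Sigma$ has nonnegative entries. It states that, for prescribed values of $\mathbb P(G_i\in A_i)$, the probability $\mathbb P(G_i\in A_i\ \forall i)$ is largest for half-spaces with a common outer normal. Apply this to $X$ along refining partitions of $[0,t']$. In the limit,
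$$\mathbb P(\tau^X_K>t')\le\mathbb P\big(Y_s\le z(r_s)\ \forall s\le t'\big)\le\mathbb P(\kappa\ge t').$$
Hence $V(K)\le\mathbb E\kappa$. The equality in (4) is optional stopping for $H(Y_s)-s$. It is justified because $\mathbb E\kappa\le H(b_1)$ and $H'$ is bounded on $(-\infty,b_1]$.

Finally, take $b_2=z(r_t)_+$. The Markov property gives
$$\mathbb E\kappa\le t+\mathbb E\big(H(b_2)-H(Y_t)\big)_+\le t+H(b_2)+\sqrt{2\pi}\,\mathbb E(Y_t)_-,$$
and the last term is at most $1$. ∎

## 3 Balls and cylinders

Let $D_n(\rho)\subset\mathbb R^n$ be the centred ball of radius $\sqrt{n\rho}$, so that $U(D_n(\rho))=\rho$. Put
$$I(x):=\tfrac12(x-1-\log x).$$
After a change of variables, the formula in Kersting et al. (2022, Theorem 4) reads
$$V(D_n(\rho))=\int_0^\rho\frac n2\int_0^xe^{n(I(x)-I(y))}\,\frac{\mathrm dy}y\,\mathrm dx. \tag{6}$$
With $y=xe^{-w}$, the outer integrand is $\frac n2\int_0^\infty\exp\big(\frac n2(x(1-e^{-w})-w)\big)\mathrm dw$. For $x<1$ this is at most $\min(1/(1-x),C\sqrt n)$. Therefore
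$$V(D_n(1-\varepsilon))\le\log(1/\varepsilon),\qquad V(D_n(1))\le\tfrac12\log n+C. \tag{7}$$

Now let $n\ge4$ and $\rho\ge1+n^{-1/2}$. Restrict (6) to $x\ge\rho-n^{-1/2}$ and $y\in[1-n^{-1/2},1]$, where $nI(y)\le1$. This gives
$$V(D_n(\rho))\ge\tfrac1{2e}\exp\big(nI(\rho-n^{-1/2})\big). \tag{8}$$

**Lemma 3.** *Let $J\ni0$ be an open interval, let $\eta,t>0$, and put $D=D_n(1+\eta)$. Then*
$$U(J\times D)\le\mathbb E\min(\tau^B_J,1)+\eta,\qquad V(J\times D)\ge\Big(1-\frac t{V(D)}\Big)\mathbb E\min(\tau^X_J,t).$$

*Proof.* For each process, the exit times from the two factors are independent. Jensen's inequality gives $U(J\times D)\le\mathbb E\min(\tau^B_J,1+\eta)$, and the first bound follows. The Markov property and Anderson's inequality give $V(D)\le t+\mathbb P(\tau^X_D>t)V(D)$. Combine this with $V(J\times D)\ge\mathbb P(\tau_D^X>t)\,\mathbb E\min(\tau^X_J,t)$. ∎

## 4 A differential inequality for Brownian bridges

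Let $K$ be a bounded smooth domain and $K_v:=e^{-v/2}K$. Let $p(v,y)$ be the probability that a Brownian bridge of duration one from $0$ to $y$ stays in $K_v$. Let $k_s$ be the density of $B_s$ killed on leaving $K$. By scaling,
$$p(v,y)\,\gamma(\mathrm dy)=s^{d/2}k_s(\sqrt s\,y)\,\mathrm dy,\qquad s=e^v. \tag{9}$$
So $p$ is smooth up to the boundary of $\{(v,y):y\in K_v\}$, vanishes on that boundary, and solves $\partial_vp=\mathcal Lp$ inside. Moreover $p<1$ and $\partial_vp\le0$.

**Lemma 4.** *For $y\in K_v$ we have $-\partial_vp\ge\frac12p(1-p)$.*

*Proof.* Put $f=1-p$ and $G=|\nabla f|^2/f$. We show that
$$W:=\partial_vf+\tfrac12f\log f-\tfrac14G\ge0 .$$
This suffices, because $-\log f\ge1-f$. The interior computation is the familiar one of Bakry and Émery (1985) and Li and Yau (1986). The coefficients are chosen so that $W\equiv0$ for half-spaces.

*First step: the interior.* We have $(\partial_v-\mathcal L)(f\log f)=-\frac12G$ and $(\partial_v-\mathcal L)\nabla f=-\frac12\nabla f$. Since $G$ is convex in $(f,\nabla f)$ and 2-homogeneous in $\nabla f$, it follows that $(\partial_v-\mathcal L)G\le-G$. Hence $(\partial_v-\mathcal L)W\ge0$.

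*Second step: the boundary.* Let $y\in\partial K_v$ have outer unit normal $\nu$, and put $\ell=y\cdot\nu$. Since $K_v\subset\{x:x\cdot\nu<\ell\}$, we have $p(v,y-\varepsilon\nu)\le1-e^{-2\ell\varepsilon}$. Thus $|\nabla f|\le2\ell$ at $y$. Differentiating the identity $f(v,e^{-v/2}x)=1$ for $x\in\partial K$ gives
$$\partial_vf=\tfrac12\ell|\nabla f|\ge\tfrac14|\nabla f|^2 .$$
So $W\ge0$ on the boundary.

*Third step: conclusion.* Start $X$ at $y\in K_v$, and let $\zeta$ be the first $t$ with $X_t\notin K_{v-t}$. By the first step, $W(v-t,X_t)$ stopped at $\zeta$ is a supermartingale. By the second step and $\partial_vf\ge0$,
$$W(v,y)\ge\mathbb E\big[(\tfrac12f\log f-\tfrac14G)(v-t,X_t);\ \zeta>t\big].$$
As $t\to\infty$, $f(v-t,\cdot)\to0$ locally uniformly, and the laws of $X_t$ are tight. So the contribution of $f\log f$ tends to $0$. Itô's formula for the bounded function $f\log f$ gives
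$$\int_0^\infty\mathbb E[G(v-t,X_t);\zeta>t]\,\mathrm dt\le2/e.$$
So the contribution of $G$ tends to $0$ along a sequence. Hence $W(v,y)\ge0$. ∎

## 5 Largest mean first exit time of the OUP

**Theorem 5.** *Let $F$ be given by (1). There are absolute constants $T_0<1$ and $C$ such that:*

*(a) $M(T)\ge F(T)$ for all $T\in(0,1)$;*

*(b) $M(T)=F(T)$ for all $T\in[T_0,1)$;*

*(c) $M(T)\le\frac\pi2T+CT/\log(1/T)$ for $0<T\le\frac1{16}$.*

*Consequently, $M(T)\sim\frac\pi2T$ as $T\to0$, and $M(1-\varepsilon)\sim2/(\varepsilon\log^2\varepsilon)$ as $\varepsilon\to0$. Moreover, $F\le M\le CF$ on $(0,1)$.*

**Remark 6 (Relation to prior work).** For balls, the transition at $T=1$ can be read off the known formula (6), and we do not claim it as new. The same critical constant occurs for square-root boundaries (Breiman, 1967; Shepp, 1967; see Enriquez et al., 2008, for Bessel processes). By (7), however, balls are far from extremal near this transition.

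For general shapes, Borell (1985) and Herscovici and Livshyts (2022) compare Gaussian quantities with each other. Bañuelos et al. (2020) compare Brownian exit times with the Dirichlet eigenvalue of the Laplacian. Nguyen and Stancu (2026) study concavity of the MFET of the OUP in the starting point. Theorem 5 instead compares the two processes. A half-space is not admissible here, since its Brownian MFET is infinite.

*Proof of Theorem 5.* The consequences follow from (a)–(c), Eq. (2) and the monotonicity of $M$.

**Part (a).** Let $0<a<h^{-1}(T)$ and $\eta=T-h(a)$. By Lemma 3, the cylinder $K=(-\infty,a)\times D_n(1+\eta)$ has $U(K)\le T$. By (8), $V(D_n(1+\eta))\to\infty$ as $n\to\infty$. Lemma 3 therefore gives $M(T)\ge\mathbb E\min(\tau^X_{(-\infty,a)},t)$ for every $t$. Let $t\to\infty$, and then $a\uparrow h^{-1}(T)$.

**Part (b).** Let $a$ exceed a sufficiently large absolute constant, and let $K$ be a bounded domain with $U(K)\le h(a)$. We must show $V(K)\le H(a)$. Put $\beta:=z(0)-a$. If $\beta\le0$, then (4) with $b_1=b_2=a$ suffices. So let $\beta>0$.

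The constraint on $U$ will force $z$ to drop below $a$, and we show that this drop outweighs the initial excess $\beta$. Put
$$m(t):=(a-z(r_t))_+,\qquad\mu(t):=\min(m(t),a^{-6}),\qquad t_1:=a^2,\qquad r_*:=r_{t_1}.$$

*First step: a large drop.* If $m(t_1)\ge a^{-6}$, then (5) gives
$$V(K)\le a^2+1+H(a-a^{-6})\le a^2+1+H(a)-\frac{a^{-6}}{\varphi(a-1)}\le H(a).$$
Assume from now on that $m(t_1)<a^{-6}$.

*Second step: the drop controls $\beta$.* Let
$$\Lambda:=\max_{t\ge t_1}e^{-(t-t_1)/2}\mu(t)\le a^{-6},$$
and let $t_2$ attain the maximum. We claim that
$$\beta\le Ca^4\Lambda. \tag{10}$$
Integrating (3), and using $q\ge0$ and $U(K)\le h(a)$, we obtain
$$\int_0^1\int_a^{z(r)_+}\varphi(x/r)\,\mathrm dx\,\mathrm dr\le0,$$
where the inner integral is oriented. With $a_1:=a-m(t_1)\le z(r_*)$, this implies
$$\int_0^{r_*}\!\!\int_{a_1}^{z(r)}\varphi(x/r)\,\mathrm dx\,\mathrm dr\le m(t_1)\varphi(a_1)+\int_{t_1}^\infty\min(m(t),a)\,e^{-t}\,\mathrm dt. \tag{11}$$
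Here we used $\mathrm dr_t\le e^{-t}\mathrm dt$ for $t\ge t_1$. We have $m(t_1)\le\Lambda$ and
$$\min(m(t),a)\le a^7\mu(t)\le a^7\Lambda e^{(t-t_1)/2}.$$
So the right side of (11) is at most $2\Lambda\varphi(a)+2a^7\Lambda e^{-a^2}\le3\Lambda\varphi(a)$.

On the left side, Lemma 1 gives $z(r)\ge a_1+\beta(1-r/r_*)$. Keep only $r\in[1-2a^{-2},1-a^{-2}]$. There $1-r/r_*\ge\frac12a^{-2}$, and $\varphi(x/r)\ge c\varphi(a)$ for $x\in[a_1,a_1+1/a]$. Hence
$$c\,a^{-2}\min\big(\tfrac12\beta a^{-2},\,a^{-1}\big)\le3\Lambda .$$
Since $\Lambda\le a^{-6}$ and $a$ is large, the minimum is its first entry. This proves (10).

*Third step: comparison of gain and loss.* Write $\mu=\mu(t_2)$. By (10), $\mu>0$ and $\beta\le Ca^{-2}$. Apply (4) with $t=t_2$, $b_1=a+\beta$ and $b_2=a-\mu$. We always have $Y_\kappa\le a+\beta$, and $Y_\kappa=a-\mu$ if $\kappa>t_2$. Thus
$$V(K)-H(a)\le\beta H'(a+\beta)\,\mathbb P(\kappa\le t_2)-\mu H'(a-\mu)\,\mathbb P(\kappa>t_2). \tag{12}$$
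For every integer $j\ge0$, the time change to BM gives
$$\mathbb P\Big(\sup_{[j,j+1]}Y>a-1\Big)\le2\Phi\big(-(a-1)/\sqrt e\big)\le e^{-a^2/6}.$$
The covariances of $Y$ are nonnegative. By Slepian's (1962) inequality, the probability of staying below $a-1$ on a union of such intervals is at least the product of the individual probabilities. Therefore $\mathbb P(\kappa>t_2)\ge e^{-\alpha t_2}$, where $\alpha:=4e^{-a^2/6}$.

Also $H'(a+\beta)\le2H'(a-\mu)$. By (10), the ratio of the first term in (12) to the second is at most
$$Ca^4e^{-(t_2-t_1)/2}(e^{\alpha t_2}-1)\le Ca^4\alpha\,t_2\,e^{\alpha t_2-(t_2-t_1)/2}\le Ca^6\alpha<1 .$$
The second inequality holds because the middle expression decreases in $t_2\ge a^2$. Hence $V(K)\le H(a)$.

**Part (c).** Let $K$ be bounded and smooth, with $U(K)\le T\le\frac1{16}$. Then $q(s)\le T/s$. Write $p_s=p(\log s,\cdot)$, and let $\|\cdot\|_j$ be the norm of $L^j(\gamma)$. Let $w(x)$ be the MFET of the OUP started at $x$. Thus $\mathcal Lw=-1$ in $K$ and $w=0$ outside $K$.

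*First step: two differential inequalities.* Since $q(s)=\int p_s\,\mathrm d\gamma$, Lemma 4 gives
$$(\sqrt s\,q(s))'\le\tfrac12s^{-1/2}\|p_s\|_2^2. \tag{13}$$
Put
$$N(s):=\int k_sw\,\mathrm dx,\qquad\mathcal E(s):=\int w(\sqrt s\,y)\,p_s(y)^2\,\gamma(\mathrm dy).$$
Then $N'=\frac12\int k_s\Delta w$. By (9), integration by parts and $\mathcal Lw=-1$,
$$\int w(\sqrt s\,y)\,\partial_vp\,\mathrm d\gamma=\int w\big(s\,\partial_sk_s+\tfrac12\operatorname{div}(xk_s)\big)\mathrm dx=-(1-s)N'-q .$$
Lemma 4 now yields $(1-s)N'-\frac12N\ge-q-\frac12\mathcal E$. The left side equals $\sqrt{1-s}\,(\sqrt{1-s}\,N)'$. Since $N$ is bounded and $N(0+)=V(K)$, integration gives
$$V(K)\le\int_0^1\frac{q(s)+\frac12\mathcal E(s)}{\sqrt{1-s}}\,\mathrm ds. \tag{14}$$

*Second step: the error term.* Killing only removes mass, so $p_s\le e^{(\log9)\mathcal L}p_{s/9}$. By hypercontractivity (Nelson, 1973), this operator is a contraction from $L^{4/3}(\gamma)$ to $L^4(\gamma)$. Since $p\le1$,
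$$\|p_s\|_2^2\le\|p_s\|_4^2\le q(s/9)^{3/2}\le\min\big(1,(9T/s)^{3/2}\big). \tag{15}$$

Let $s=r_t^2$, and let $\zeta_t$ be the time that $X$ needs after $t$ to be outside $K$. Then $\mathbb Ew(B_s)^2=\mathbb Ew(X_t)^2\le\mathbb E\zeta_t^2$.

If $s\ge2T$, then (3) gives $\gamma(K/\sqrt s)\le\frac34$. By the Gaussian Poincaré inequality, the lowest Dirichlet eigenvalue of $-\mathcal L$ on $K/\sqrt s$ is then at least $\frac18$. The process $X_t/r_t$ is a stationary OUP in the time variable $\log(e^t-1)$, and the sets $K/r_t$ decrease. Hence
$$\mathbb P(\zeta_t>t')\le\Big(\frac{e^{t+t'}-1}{e^t-1}\Big)^{-1/8}\le\Big(\frac s{e^{t'}-1}\Big)^{1/8},$$
and so $\mathbb E\zeta_t^2\le Cs^{1/8}$.

If $s<2T$, first wait until the variance reaches $2T$, which takes time at most $CT$. In both cases $\mathbb Ew(B_s)^2\le C\max(s,T)^{1/8}$. The Cauchy–Schwarz inequality and (15) give
$$\int_0^1\frac{\mathcal E(s)}{\sqrt{1-s}}\,\mathrm ds\le C\int_0^1\frac{\|p_s\|_4^2\max(s,T)^{1/16}}{\sqrt{1-s}}\,\mathrm ds\le CT^{17/16}. \tag{16}$$

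*Third step: the main term.* Since $\int q\le T$, there is $s_1\in[\sqrt T,\frac12]$ with $s_1q(s_1)\le CT/\log(1/T)$. Let
$$A(s):=\pi\sqrt s-2\arcsin\sqrt s .$$
Then $0\le A\le\pi\sqrt s$, $A(1)=0$ and $\sqrt s\,A'(s)=\frac\pi2-(1-s)^{-1/2}$. The last expression is positive for $s\le\frac12$. We discard the interval $[0,s_1]$, integrate by parts, and use (13) and (15):
$$\int_0^1q(s)\Big(\frac1{\sqrt{1-s}}-\frac\pi2\Big)\mathrm ds\le A(s_1)\sqrt{s_1}\,q(s_1)+\int_{s_1}^1A\,(\sqrt s\,q)'\,\mathrm ds\le\frac{CT}{\log(1/T)}+CT^{5/4}.$$
Together with (14) and (16), this proves (c). ∎

### 5.1 Scaling for $d\to\infty$

By Theorem 5, no dimension-free bound exists for $T\ge1$. We now determine the dependence on $d$.

**Theorem 7.** *As $d\to\infty$,*
$$M_d(1)\sim\frac{4\sqrt{2d}}{(\log d)^{5/2}},\qquad\text{and}\qquad\frac1d\log M_d(T)\to\frac{T-1-\log T}2\quad\text{for fixed }T>1 .$$
*Both statements remain true if the supremum is restricted to symmetric domains.*

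*Proof.* Put $\eta_d:=\sqrt{2\log d/d}$. By (2), the first claim says that $M_d(1)\sim F(1-\eta_d)$. Fix a small $\varepsilon>0$.

*Lower bounds.* For $T>1$, take $D_d(T)$ and use (8).

For $T=1$, put $\eta=(1+\varepsilon)\eta_d$, and define $a$ by $2\delta(a)=(1+\varepsilon)\eta$. Take the symmetric cylinder
$$K=J\times D,\qquad J=(-a,a),\qquad D=D_{d-1}(1+\eta).$$
The probability that BM hits both ends of $J$ by time $s$ is at most $4\Phi(-3a/\sqrt s)$. So
$$\mathbb P(\tau^B_J\le s)\ge4\Phi(-a/\sqrt s)-4\Phi(-3a/\sqrt s).$$
For large $d$, Lemma 3 then gives $U(K)\le1-2\delta(a)+2\delta(3a)+\eta\le1$.

Next,
$$V(J)=\int_0^a\frac{2\Phi-1}{\varphi}\sim\tfrac12H(a)=\tfrac12F(1-\delta(a))\sim(1+\varepsilon)^{-2}F(1-\eta_d).$$
Take $t=\sqrt d$, so that $V(J)=o(t)$. Anderson's and Markov's inequalities give
$$\mathbb E(\tau^X_J-t)_+\le V(J)^2/t=o(V(J)).$$
By (8), $V(D)\ge d^{(1+\varepsilon)^2/2+o(1)}$, so $t=o(V(D))$. Lemma 3 yields $V(K)\ge(1-o(1))V(J)$. Let $\varepsilon\to0$.

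*Upper bounds.* Let $K\subset\mathbb R^d$ be a bounded domain. Put $s_0=1-1/d$ and $a=z(\sqrt{s_0})_+$. By (5) with $t=\log d$,
$$V(K)\le\log d+1+H(a). \tag{17}$$
It remains to bound $a$, which we may assume positive.

For $R>0$, let $\omega$ be the proportion of the centred sphere of radius $R$ that lies outside $K$. The direction and the length of $B_s$ are independent, and $K$ is star-shaped. Hence
$$\omega\,\mathbb P(|B_{s_0}|\ge R)\le\mathbb P(B_{s_0}\notin K)\le e^{-a^2/2},\qquad\mathbb P(B_{s_1}\notin K)\le\omega+\mathbb P(|B_{s_1}|\ge R)$$
for every $s_1>0$. By (3),
$$1-q(s_1)\le2\,\mathbb P(s_1\chi^2_d\ge R^2)+\frac{2e^{-a^2/2}}{\mathbb P(s_0\chi^2_d\ge R^2)}. \tag{18}$$
We use Cramér's estimate $-\log\mathbb P(\chi_d^2\ge dx_d)\sim dI(x_d)$, valid for bounded $x_d$ with $\sqrt d\,(x_d-1)\to\infty$. All limits below are uniform in $K$.

Let $U(K)\le1$. If $a<(1-\varepsilon)\sqrt{\log d}$, the right side of (17) is $O(d^{(1-\varepsilon)^2/2})$, which is negligible. Otherwise take
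$$R^2=d\big(1+(1-2\varepsilon)\eta_d\big),\qquad s_1=1+(1-3\varepsilon)\eta_d.$$
The first term in (18) tends to $0$, and the denominator of the second is $d^{-(1-2\varepsilon)^2/2+o(1)}$. So $q(s_1)\to1$. By Lemma 1 and (3), $q(s)\ge2\Phi(a/\sqrt s)-1$ for $s\le s_0$. Therefore
$$1\ge U(K)\ge h(a)-\tfrac1d+(s_1-1)q(s_1).$$
For large $d$ this gives $\delta(a)\ge(1-4\varepsilon)\eta_d$, that is, $H(a)\le F(1-(1-4\varepsilon)\eta_d)$. Insert this into (17), use (2), and let $\varepsilon\to0$.

Finally, let $U(K)\le T$ with $T>1$. Suppose that $a^2/2\ge dI(T+3\varepsilon)$. Then (18), with $R^2=d(T+2\varepsilon)$ and $s_1=T+\varepsilon$, gives $q(s_1)\to1$. For large $d$ we get $U(K)\ge s_1q(s_1)>T$, a contradiction. So (17) gives $\log V(K)\le dI(T+3\varepsilon)+o(d)$. Let $\varepsilon\to0$. ∎

### 5.2 Symmetric domains

Theorem 5 shows that $U\to0$ does not imply $V/U\to1$. Symmetry restores this implication and also gives its converse.

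**Theorem 8.** *Let $K\ne\mathbb R^d$ be a symmetric domain, and write $U=U(K)$ and $V=V(K)$. Then*
$$\frac VU\ge1+\frac U{36},\qquad\text{and, if }U<\tfrac12,\qquad\frac VU\le\frac{1+2U}{1-2U}.$$

*Proof.* We may assume that $K$ is bounded and smooth. Let $u(x)$ be the Brownian MFET from $x$. Then $\Delta u=-2$ in $K$ and $\max u=u(0)=U$.

*Upper bound.* If $e^{-t'/2}B_{e^{t'}-1}\in K$ for all $t'\le t$, then $B$ stays in $e^{t/2}K$ up to time $e^t-1$. By scaling, $\mathbb P(\tau^X_K>t)\le q(1-e^{-t})$. Split the MFET at time $\log2$ and use Anderson's inequality:
$$V\le\int_0^{1/2}\frac{q(s)}{1-s}\,\mathrm ds+q(\tfrac12)V\le\int_0^\infty(1+2s)q(s)\,\mathrm ds+2UV .$$
The claim follows, because $\int_0^\infty2s\,q(s)\,\mathrm ds=2\,\mathbb E\int_0^{\tau^B_K}u(B_s)\,\mathrm ds\le2U^2$.

*Lower bound.* We use two classical facts about bounded smooth convex domains. The function $\sqrt u$ is concave (Kennington, 1985), and $|\nabla u|^2\le4(\max u-u)$ (Payne's inequality; see Sperb, 1981, Chapter 6). Put $\xi=u/U$. Concavity gives
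$$-\tfrac12x\cdot\nabla u\ge\sqrt u\,(\sqrt U-\sqrt u)\ge\tfrac12U\xi(1-\xi).$$
Define $\psi$ by $\psi(0)=0$ and $\psi'(u)=1+\frac16U\xi(1-\xi)$. Then $\psi'\ge1$ and $\psi''\ge-\xi/6$, so
$$\mathcal L\psi(u)=\psi'(u)\big(-1-\tfrac12x\cdot\nabla u\big)+\tfrac12\psi''(u)|\nabla u|^2\ge-1+U\xi(1-\xi)\big(-\tfrac16+\tfrac12-\tfrac13\big)=-1 .$$
Dynkin's formula gives $V\ge\psi(U)=U+U^2/36$. ∎

In the original units, Theorem 8 gives the following criterion.

**Corollary 9.** *Consider any sequence of dimensions $d$, parameters $\theta,\sigma>0$ and symmetric domains $K\neq\mathbb R^d$, with both processes started at $0$. Then*
$$\mathbb E\tau^X_K\sim\mathbb E\tau^B_K\quad\Longleftrightarrow\quad\theta\,\mathbb E\tau^B_K\to0 .$$

For a ball of radius $L$, the condition reads $\theta L^2/(\sigma^2d)\to0$. So Corollary 9 contains the centred-start case of Corollary 8 of Kersting et al. (2022).

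## 6 Discussion

**Why do cylinders beat balls?** Informally, a high-dimensional ball just above the critical size acts as a clock that only BM can see. It stops BM at time about $1$, while the OUP stays inside for a time exponential in the dimension. In $J\times D$, the Brownian MFET therefore records only whether $J$ is left before time $1$, whereas the OUP must wait until it actually leaves $J$. A subcritical ball stops every path a little early. A cylinder achieves the same Brownian saving by stopping a few paths and leaving the others alone.

**What remains open?** We did not compute $T_0$. For fixed $T<T_0$, we have determined $M(T)$ only up to an absolute factor, which tends to $1$ as $T\to0$. We conjecture that $M=F$ on all of $(0,1)$. Our theorems also assume convex domains and a start at the centre of the potential.

## 7 Conclusion

For convex domains and a start at the centre of the potential, the Brownian MFET bounds that of the OUP uniformly in the dimension exactly when it is below $1/(2\theta)$. We found the optimal bound near this threshold, its sharp growth in $d$ at the threshold, and its exponential rate above it. When $\theta\,\mathbb E\tau^B_K\to0$, ignoring the drift is asymptotically exact for symmetric domains. Without symmetry, it can underestimate the MFET by an asymptotic factor of $\pi/2$, and by no more.

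## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.
- Bañuelos, R., Mariano, P. and Wang, J. (2020). Bounds for exit times of Brownian motion and the first Dirichlet eigenvalue for the Laplacian. arXiv:2003.06867.
- Borell, C. (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70.
- Breiman, L. (1967). First exit times from a square root boundary. *Proc. Fifth Berkeley Symposium*.
- Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.
- Enriquez, N., Sabot, C. and Yor, M. (2008). Renewal series and square-root boundaries for Bessel processes. *Electron. Commun. Probab.* 13.
- Graczyk, P. and Jakubowski, T. (2008). Exit times and Poisson kernels of the Ornstein–Uhlenbeck diffusion. *Stoch. Models* 24.
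- Grebenkov, D. S. (2015). First exit times of harmonically trapped particles: a didactic review. *J. Phys. A* 48.
- Herscovici, O. and Livshyts, G. V. (2022). Kohler-Jobin meets Ehrhard. arXiv:2201.06191.
- Kennington, A. U. (1985). Power concavity and boundary value problems. *Indiana Univ. Math. J.* 34.
- Kersting, H., Orvieto, A., Proske, F. and Lucchi, A. (2022). Mean first exit times of Ornstein–Uhlenbeck processes in high-dimensional spaces. arXiv:2208.04029.
- Landau, H. J. and Shepp, L. A. (1970). On the supremum of a Gaussian process. *Sankhyā A* 32.
- Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156.
- Neeman, J. (2014). A multidimensional version of noise stability. *Electron. Commun. Probab.* 19, no. 72.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Nguyen, X. H. and Stancu, A. (2026). Concavity of the Ornstein–Uhlenbeck torsion function on centered ellipses and its failure on convex domains. arXiv:2610.31405.
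- Shepp, L. A. (1967). A first passage problem for the Wiener process. *Ann. Math. Statist.* 38.
- Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41.
- Sperb, R. (1981). *Maximum Principles and Their Applications*. Academic Press.
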